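# A Short Proof and a Correction of the Service Rate Formula for Storage with an MDS Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ files stored on equal-capacity nodes, where each node holds either a copy of a file or its own parity symbol of a systematic MDS code. Anderson et al. gave a four-case formula for the largest request rate of one file, given the other two rates, when $K=3$ and there are at least three coded nodes. Their hypotheses do not quite suffice for this formula. We prove it on exactly the set where it is true, and we find the correct value everywhere else. Both results follow from one inequality that describes the service rate region for every $K$ and any numbers of copies and coded nodes. Its proof consists of one sampling rule and one count of load.

## I. Introduction

Redundancy lets a storage system answer a request in several ways. A file can be read from a node that holds a copy, or it can be decoded from a group of other nodes. Decoding lets lightly loaded nodes help with a popular file, but it occupies several nodes at once. The *service rate region* is the set of request rates that can be sustained when these options are combined as well as possible.

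Aktaş et al. [2], [3] used water-filling to find this region for systematic maximum-distance-separable (MDS) codes of rate at most $1/2$. At higher rates they argued that water-filling remains optimal, without an explicit description of the region. Ly and Soljanin [4] used greedy fractional matchings to treat a large class of MDS systems with at most one copy of each file. For general high-rate systematic MDS codes, the complete region was recently still reported as unknown [5].

Systems that combine many copies with an MDS core were solved for two files in [2]. The main result of Anderson et al. [1, Theorem 2] is a formula for three files. Its proof has four cases. It enumerates repair groups of each composition and tracks the remaining capacities as nodes are exhausted. We know of no other proof of that formula.

This paper replaces those stages by a single inequality, valid for MDS cores with any number of files (Theorem 1). The three-file result then takes a few lines. The argument needs no enumeration of repair groups, induction, exchange argument, or linear programming duality.

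One qualification is necessary: **the theorem of [1] is false as printed in its arXiv version.** Example 2 gives two counterexamples in the system that [1] uses for illustration. We prove that, with at least three coded nodes, the formula is always an upper bound, and we give a necessary and sufficient condition for equality (Theorem 2). We also determine the true maximum in all remaining cases (Theorem 3). Thus every instance of the printed statement is either proved or corrected.

The ingredients are known. Serving requests from copies first is the strategy of [1]–[4]. Our converse refines the load count of [2, Theorem 1] by restricting it to a subset of the nodes, as the bounds of [4], [6] also do. Our sampling rule is Madow's systematic sampling [7], which is also McNaughton's wrap-around rule in scheduling [8]. Dispatching requests to random sets of coded nodes appears in the latency analysis of [9]. Our contribution is to combine these ideas into an exact criterion. No proof below relies on a result from these papers.

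Sec. II sets up the model, and Sec. III proves the criterion. Sec. IV treats three files. Sec. V computes the largest rate of one file for general $K$.

## II. Preliminaries

Files $f_1,\dots,f_K$, with $K\ge2$, are stored on nodes that each have service rate $\mu>0$. There are $N_k\ge0$ *systematic* nodes holding $f_k$, and there are $C\ge0$ *coded* nodes. The system has an *MDS core*: the $K$ files and the contents of the $C$ coded nodes are the symbols of a systematic $[K+C,K]$ MDS code. Any $K$ of these symbols determine all the files, while fewer than $K$ determine no further symbol.

The *type* of a node is the index $j\in[K+C]=\{1,\dots,K+C\}$ of the symbol it holds. Types $1,\dots,K$ are systematic, and each coded node has a type of its own. An *$f_k$-repair group* is a minimal set of nodes from which $f_k$ can be recovered. As in [1], these groups are of two kinds:

1. a single node of type $k$;
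2. $K$ nodes of distinct types, none of type $k$.

We call a request *decoded* if it is sent to a group of the second kind.

Requests for $f_k$ arrive at rate $\lambda_k\ge0$. A *splitting strategy* divides them among the $f_k$-repair groups. The *load* of a node is the total rate sent to groups that contain it. The service rate region $\mathcal S$ consists of those $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_K)$ for which some strategy keeps every load at most $\mu$. We write $L(\lambda_1,\dots,\lambda_{K-1})$ for the largest $\lambda_K$ with $\boldsymbol\lambda\in\mathcal S$, when there is one.

To treat all types alike, put $N_j=1$ and $\lambda_j=0$ for $j>K$. With $x^+=\max(x,0)$, define the *spare capacity* and *excess demand* of type $j$, and the total excess, by

$$
s_j=(N_j\mu-\lambda_j)^+,\qquad e_j=(\lambda_j-N_j\mu)^+,\qquad E=\sum_{j=1}^{K+C}e_j .
$$

A coded type has $s_j=\mu$ and $e_j=0$. For every type, at least one of $s_j,e_j$ is zero, and

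$$
\lambda_j-e_j=N_j\mu-s_j. \tag{1}
$$

## III. Coded and systematic nodes

Suppose that only the excess demand is decoded. It needs capacity $KE$. A type can supply no more than its spare capacity, and no more than $E$, since it appears at most once in each repair group. These restrictions turn out to describe the whole region.

**Theorem 1.** *In a $K$-file system with an MDS core, $\boldsymbol\lambda\in\mathcal S$ if and only if*

$$
\sum_{j=1}^{K+C}\min(s_j,E)\ \ge\ KE. \tag{2}
$$

*Proof.* We first assume (2) and construct a strategy.

**Step 1: Use the copies.** For each $k$, spread requests for $f_k$ at rate $\lambda_k-e_k$ evenly over its systematic nodes. By (1), type $j$ has capacity $s_j$ left. The remaining requests have total rate $E$, so we may assume $E>0$.

**Step 2: Decode the excess.** Starting at $0$, lay half-open intervals $I_1,\dots,I_{K+C}$ end to end, where $I_j$ has length $\min(s_j,E)$. By (2), they cover $[0,KE)$. For each remaining request, draw $U$ uniformly from $[0,E)$ and select the types whose intervals contain

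$$
U,\quad U+E,\quad\dots,\quad U+(K-1)E .
$$

Send the request to one uniformly chosen node of each selected type.

No interval is longer than $E$, so the $K$ selected types are distinct. Each has $s_j>0$, so it has a node. None is the type of the requested file $f_k$, because $e_k>0$ forces $s_k=0$. The chosen nodes therefore form an $f_k$-repair group.

Type $j$ is selected with probability $|I_j\cap[0,KE)|/E\le s_j/E$. It thus receives additional load at most $s_j$, shared evenly by its nodes. Hence $\boldsymbol\lambda\in\mathcal S$.

**Converse.** Take any strategy that serves $\boldsymbol\lambda$. Put $B=\{j:s_j>E\}$ and $m=K-|B|$. Then (2) reads

$$
\sum_{j\notin B}s_j\ \ge\ mE .
$$

This is clear if $m\le0$, so let $m\ge1$ and count the load on the nodes whose types lie outside $B$.

Every decoded request uses at least $m$ of these nodes. If $k\notin B$, then every request for $f_k$ uses at least one of them, and such requests are decoded at rate at least $e_k$. So $f_k$ contributes load at least $(\lambda_k-e_k)+me_k$. Since $e_j=0$ for $j\in B$, summing gives

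$$
\sum_{j\notin B}(\lambda_j-e_j)+mE\ \le\ \sum_{j\notin B}N_j\mu .
$$

By (1), this is the required inequality. ∎

**Example 1.** Take the system of [1, Example 3], with $K=3$, $(N_1,N_2,N_3)=(3,1,1)$ and $C=3$. Let $\mu=1$ and $\boldsymbol\lambda=(\frac32,2,\frac32)$. Then $E=s_1=\frac32$ and $s_2=s_3=0$. The nonempty intervals are

$$
I_1=[0,\tfrac32),\quad I_4=[\tfrac32,\tfrac52),\quad I_5=[\tfrac52,\tfrac72),\quad I_6=[\tfrac72,\tfrac92).
$$

Step 2 selects the type sets $\{1,4,5\}$, $\{1,4,6\}$ and $\{1,5,6\}$, each with probability $\frac13$. Every node ends with load exactly $1$.

If all nodes are coded, (2) becomes $C\min(\mu,E)\ge KE$ with $E=\sum_k\lambda_k$. This says that $E\le C\mu/K$ when $C\ge K$, and that $E=0$ otherwise, which is [1, Theorem 1]. Taking instead $N_1=\dots=N_K=1$ gives the region of every systematic MDS code, whatever its rate.

## IV. Three files

Let $K=3$ and fix $\lambda_1,\lambda_2\ge0$. Put

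$$
e=e_1+e_2,\qquad t=\frac{C\mu+s_1+s_2}{3},\qquad F=N_3\mu+t-e .
$$

Written out, $F$ is the expression in [1, Theorem 2]:

$$
F=\begin{cases}
\left(\frac{C+N_1+N_2}{3}+N_3\right)\mu-\frac{\lambda_1+\lambda_2}{3}, & \lambda_1\le N_1\mu,\ \lambda_2\le N_2\mu,\\[3pt]
\left(\frac{C+N_2}{3}+N_1+N_3\right)\mu-\lambda_1-\frac{\lambda_2}{3}, & \lambda_1> N_1\mu,\ \lambda_2\le N_2\mu,\\[3pt]
\left(\frac{C+N_1}{3}+N_2+N_3\right)\mu-\frac{\lambda_1}{3}-\lambda_2, & \lambda_1\le N_1\mu,\ \lambda_2> N_2\mu,\\[3pt]
\left(\frac{C}{3}+N_1+N_2+N_3\right)\mu-\lambda_1-\lambda_2, & \lambda_1> N_1\mu,\ \lambda_2> N_2\mu.
\end{cases}
$$

That theorem asserts $L(\lambda_1,\lambda_2)=F$ under the hypotheses

$$
\lambda_1+\lambda_2\le\Big(N_1+N_2+\frac C3\Big)\mu,\qquad
C\ge\max\Big(3,\ N_1-\frac{\lambda_1}{\mu},\ N_2-\frac{\lambda_2}{\mu}\Big). \tag{3}
$$

**Example 2.** Use the system of Example 1, again with $\mu=1$. Both demands below satisfy (3).

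(a) For $(\lambda_1,\lambda_2)=(0,0)$, the formula gives $F=\frac{10}3$. However, a decoded request for $f_3$ uses at most one copy of $f_1$. It therefore uses at least two of the four nodes of types $2,4,5,6$. Hence $\lambda_3\le1+\frac42=3$. In Case 1 of the proof in [1], the remaining rate $\mu_C''$ of the coded nodes becomes negative here.

(b) For $(\lambda_1,\lambda_2)=(\frac92,0)$, the formula gives $F=\frac56$. However, the requests for $f_1$ create load at least $3+3\cdot\frac32=\frac{15}2$, and the total capacity is $8$. Hence $\lambda_3\le\frac12$.

The next theorem identifies exactly what is needed in place of (3).

**Theorem 2.** *Consider a three-file system with an MDS core and $C\ge3$. Every $\boldsymbol\lambda\in\mathcal S$ satisfies $\lambda_3\le F$. Moreover, $L(\lambda_1,\lambda_2)$ exists and equals $F$ if and only if*

$$
\max(s_1,s_2,e)\le t. \tag{4}
$$

*Proof.* If $\boldsymbol\lambda\in\mathcal S$, then Theorem 1 gives

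$$
3E\ \le\ \sum_j\min(s_j,E)\ \le\ \sum_j s_j\ =\ 3t+s_3. \tag{5}
$$

Since $E=e+e_3$, it follows from (1) that

$$
\lambda_3=N_3\mu+E-e-s_3\ \le\ F-\tfrac23s_3\ \le\ F .
$$

If $\lambda_3=F$, then $s_3=0$ and $E=t$, so (5) holds with equality throughout. Thus $s_1,s_2\le E=t$. Also $e\le E=t$, which proves (4).

Conversely, assume (4) and take $\lambda_3=F\ge N_3\mu$. Then $s_3=0$ and $E=t$. Every $s_j$ is at most $t$; for the coded types this holds because $C\ge3$. Both sides of (2) therefore equal $3t$, and $\boldsymbol\lambda\in\mathcal S$. ∎

In the fourth case of the formula, (3) implies (4), so the printed theorem is correct there. In Example 2, part (a) violates $s_1\le t$ and part (b) violates $e\le t$.

## V. MDS $K$-file cores

For general $K$, the paper [1] proposes an iterative algorithm to compute $L$. Theorem 1 gives a closed form, which also covers the three-file demands that violate (4).

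Fix $\lambda_1,\dots,\lambda_{K-1}\ge0$ and put $e=e_1+\dots+e_{K-1}$. Let $a_1\ge\dots\ge a_{K+C-1}$ list the spare capacities $s_j$ with $j\ne K$. Define

$$
g(x)=Kx-\sum_i\min(a_i,x),\qquad
T=\min_{0\le b\le K-1}\ \frac1{K-b}\sum_{i>b}a_i .
$$

**Theorem 3.** *In a $K$-file system with an MDS core,*

$$
L(\lambda_1,\dots,\lambda_{K-1})=
\begin{cases}
N_K\mu+T-e, & e\le T,\\[2pt]
N_K\mu-g(e), & e>T\ \text{ and }\ g(e)\le\min(e,N_K\mu).
\end{cases}
$$

*If neither case applies, then no $\lambda_K\ge0$ gives a point of $\mathcal S$.*

*Proof.* For $x\ge0$,

$$
\sum_i\min(a_i,x)=\min_{0\le b\le K+C-1}\Big(bx+\sum_{i>b}a_i\Big).
$$

The terms with $b\ge K$ are at least $Kx$. Hence $g(x)\le0$ if and only if $x\le T$.

Inequality (2) says that $g(E)\le\min(s_K,E)$. For $\lambda_K\ge N_K\mu$ we have $s_K=0$, so it becomes

$$
e+\lambda_K-N_K\mu\le T .
$$

This settles the case $e\le T$. If $e>T$, then $g(e)>0$ and only $\lambda_K<N_K\mu$ is possible. In that range $E=e$, and (2) becomes

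$$
g(e)\le\min(N_K\mu-\lambda_K,\ e).
$$

This has a solution $\lambda_K\ge0$ exactly when $g(e)\le\min(e,N_K\mu)$. The largest solution is then $N_K\mu-g(e)$. ∎

**Example 3.** In Example 2(a), the list $(a_i)$ is $(3,1,1,1,1)$. So $T=\min(\frac73,2,3)=2$ and $L=3$. In Example 2(b), the list is $(1,1,1,1,0)$. So $T=\frac43<e=\frac32$, and $g(e)=\frac12$ gives $L=\frac12$. Both bounds found in Example 2 are therefore attained.
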